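# ON THE CRITICAL STEP OF A CONTINUOUS METHOD WITH CHANGEABLE METRIC FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the continuous linearization method with a Hessian metric whose spectrum lies in $[m,M]$, $0<m<M$. It is applied to variational inequalities with a $\mu$-strongly monotone, $L$-Lipschitz operator and smooth convex constraints satisfying Slater's condition. The supremum of the steps that guarantee convergence for all such problems and metrics, in all dimensions, is shown to be
$$\Big(\frac{4mM}{(\sqrt M-\sqrt m)^2}+o(1)\Big)\frac{\mu}{L^2}\qquad\text{as }\mu/L\to0 .$$
Sharpness follows from linear problems on cones that have exponentially growing trajectories. For $\Lambda^{-1}$-cocoercive operators we obtain the step bound $4m/\Lambda$, which involves no Lagrange multiplier. Here 4 is the best constant independent of $M$.

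*Key words.* Continuous methods, changeable metric, critical step, divergence

**1. Introduction.** Let $H$ be a real Hilbert space, and let $X$ be a real normed space ordered by a closed convex cone $K$, so that $u\le v$ means $v-u\in K$. Let $U_0\subseteq H$ be closed and convex. Let $g:H\to X$ be convex with respect to this order and have a Lipschitz derivative. We put
$$U=\{x\in U_0: g(x)\le 0\}\tag{1}$$
and assume throughout that
$$-g(x_c)\in \operatorname{int}K\quad\text{for some }x_c\in U_0. \tag{2}$$
For $F:H\to H$, denote by $U_*$ the set of points $x_*\in U$ such that
$$\langle F(x_*),x-x_*\rangle\ge0,\qquad x\in U. \tag{3}$$

Three conditions on $F$ will occur, each for all $x,y\in U_0$ and with a positive constant:
$$\|F(x)-F(y)\|\le L\|x-y\|,\tag{4}$$
$$\|F(x)-F(y)\|^2\le\Lambda\langle F(x)-F(y),x-y\rangle,\tag{5}$$
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2.\tag{6}$$
Condition (5) is cocoercivity. Conditions (4) and (6) imply (5) with $\Lambda=L^2/\mu$, and they imply that (3) has exactly one solution.

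Jaćimović [1] proposed a continuous method with a Hessian metric for problem (3). His bound on the step depends on a Lagrange multiplier and on the lower bound $m$ of the metric, but not on its upper bound $M$. We ask how far this bound can be improved. The multiplier turns out to be irrelevant. Under (4) and (6), the best bound is determined, as $\mu/L\to0$, by the number $m^{-1/2}-M^{-1/2}$.

**2. Method.** Let $\psi\in C^2(H)$, $G=\psi''$, and
$$m\|\xi\|^2\le\langle G(x)\xi,\xi\rangle\le M\|\xi\|^2,\qquad x,\xi\in H,\quad m>0. \tag{7}$$
The method of [1] is
$$x'(t)+x(t)=\mathcal P^{G(x(t))}_{U(x(t))}\big[x(t)-\gamma(t)G^{-1}(x(t))F(x(t))\big],\qquad x(0)=x_0, \tag{8}$$
$$U(x)=\{z\in U_0: g(x)+g'(x)(z-x)\le0\},$$
where $\mathcal P^G$ is the projection in the norm $\|\xi\|_G=\langle G\xi,\xi\rangle^{1/2}$. By a *trajectory* we mean a $C^1$ solution of (8) on $[0,\infty)$ with $x_0\in U_0$. As in [1], convergence statements concern given trajectories and do not assert their existence.

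Convexity gives $U\subseteq U(x)$. Equation (8) holds exactly when $x+x'\in U(x)$ and
$$\langle G(x)x'+\gamma F(x),\,z-x-x'\rangle\ge0,\qquad z\in U(x). \tag{9}$$
We shall write
$$b=\frac1{\sqrt m}-\frac1{\sqrt M},\qquad r=\sqrt{mM}.$$

For gradient operators the method goes back to [2]; for recent work on projection dynamics with state-dependent metrics, see [3]. Theorem 1 of [1] asserts boundedness, $\liminf\|x'(t)\|=0$, and convergence in finite dimension. It assumes that $F$ is monotone, that $F$ and $g'$ are $L$-Lipschitz, and that
$$\sup_t\gamma(t)\cdot L\,(1+2\|\lambda^*\|)<3m, \tag{10}$$
where $\lambda^*$ is a Lagrange multiplier. Inequality (26) in its proof is, however, equivalent to cocoercivity with $\Lambda=L$. A rotation of the plane shows that monotonicity alone does not give convergence.

That example says nothing about boundedness or about strongly monotone operators. For the latter, the known results suggest that the step might need no restriction. Without constraints, the Bregman distance to the solution decreases for every step (compare [4]). For a constant metric, a constant step and smooth $F$ on $\mathbf R^n$, the direction in (8) decreases a merit function for every step; see [5], and [6] for linearized constraints. For cocoercive $F$, $G=\mathrm{Id}$, exact projection and a constant step, Abbas and Attouch [7] proved weak convergence when $\gamma\Lambda<4$.

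We show that a constraint and a changing metric together force a step of order $\mu/L^2$, and we find the asymptotically exact constant. We know of no published example in which (8) diverges for a strongly monotone operator and a Hessian metric.

**3. Convergence of the method.** The proof below adds a second term to the Bregman distance used in [1]. In case (a) this term is linear, as in [7]. In case (b) it is Fukushima's gap function [5], taken in the fixed norm of $H$ and with a parameter $a$ different from the step.

**Theorem 1.** *Assume the following:*

*(1) $F$ satisfies (4) and (5), and $U_*\neq\emptyset$;*

*(2) $G=\psi''$ satisfies (7);*

*(3) $\gamma$ is continuous, $0<\gamma_0\le\gamma(t)\le\gamma_1$, and either*

*(a) $\gamma_1\Lambda<4m$, or*

*(b) for some $a>\gamma_1/r$,*
$$k:=\frac{\gamma_1\,(b+aL/\sqrt m)^2}{4\,(1-\gamma_1/(ar))}<\min\Big\{\frac1\Lambda,\frac a2\Big\}. \tag{11}$$

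*Then every trajectory is bounded and $\|x'(t)\|\to0$. If, in addition, $\dim H<\infty$ or (6) holds, the trajectory converges in norm to a point of $U_*$.*

**Proof.** We begin with the distance from the trajectory to $U$. Since $x+x'\in U_0$,
$$x(t)=e^{-t}x_0+\int_0^te^{\tau-t}\big(x(\tau)+x'(\tau)\big)\,d\tau\in U_0.$$
For every continuous linear functional $\varphi$ nonnegative on $K$, the function $e^t\varphi(g(x(t)))$ is nonincreasing, because $g(x)+g'(x)x'\le0$. Hence $g(x(t))\le e^{-t}g(x_0)$.

Let $K$ contain the closed ball of radius $\varrho>0$ about $-g(x_c)$. We use Robinson's error bound [8] in the form
$$z\in U_0,\quad g(z)\le w\quad\Longrightarrow\quad \operatorname{dist}(z,U)\le \|w\|\,\|z-x_c\|/\varrho. \tag{12}$$
Indeed, for $\tau=\|w\|/\varrho$ we have $w+\tau g(x_c)\le 0$, so $(z+\tau x_c)/(1+\tau)\in U$.

Fix $x_*\in U_*$ and put $\rho=1+\|x-x_*\|$. Below, $C$ denotes constants independent of $t$, and $E$ stands for $Ce^{-t}\rho^2$. Both may change from line to line. By (12), the point $\hat x\in U$ nearest to $x$ satisfies $\|x-\hat x\|\le Ce^{-t}\rho$.

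Write $F=F(x)$, $G=G(x)$, and
$$v=x'/\gamma,\qquad n=-F-Gv,\qquad S=\langle n,v\rangle,$$
$$\Delta=F-F(x_*),\qquad Q=\langle\Delta,x-x_*\rangle,\qquad h=\langle F(x_*),x-x_*\rangle .$$
The projection in (8) is nonexpansive in $\|\cdot\|_G$ and fixes $x_*$, so $\|v\|+\|n\|\le C\rho$. By (9),
$$\langle n,z-x\rangle\le\gamma S,\qquad z\in U. \tag{13}$$
Using $\hat x$ in (13) and in (3), we get $S\ge-E$ and $h\ge-E$. Also $\|\Delta\|^2\le\Lambda Q$.

The Bregman distance $D=\psi(x_*)-\psi(x)-\langle\psi'(x),x_*-x\rangle$ is at least $\frac m2\|x-x_*\|^2$. By (13) with $z=x_*$,
$$D'=\gamma\langle Gv,x-x_*\rangle\le\gamma(-Q-h+\gamma_1S)+E. \tag{14}$$
It remains to compensate for the term $\gamma_1S$.

*Case (a).* From the definition of $S$,
$$h'/\gamma=\langle F(x_*),v\rangle=-S-\|v\|_G^2-\langle\Delta,v\rangle\le -S+\frac{\Lambda Q}{4m}. \tag{15}$$
Thus $V=D+\gamma_1h$ satisfies
$$V'\le-\gamma\Big[\Big(1-\frac{\gamma_1\Lambda}{4m}\Big)Q+h\Big]+E. \tag{16}$$

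*Case (b).* Let $z$ be the point of $U$ nearest to $x-aF$ in the norm of $H$. Put $u=(z-x)/a$ and $\bar n=-F-u$. Both have norm at most $C\rho$, and $\langle\bar n,\hat x-z\rangle\le0$. Therefore
$$\langle\bar n,u\rangle\ge-E. \tag{17}$$
By (3), $\langle F(x_*),x-z\rangle\le h$. Hence (17) gives $\|u\|^2\le\|\Delta\|\|u\|+h/a+E$, and so
$$\|u\|^2\le\Lambda Q+2h/a+E. \tag{18}$$

Consider the gap function
$$W=\max_{w\in U}\Big\{\langle F,x-w\rangle-\frac{\|x-w\|^2}{2a}\Big\}=\frac a2\|F\|^2-\frac1{2a}\operatorname{dist}^2(x-aF,U).$$
The choice $w=\hat x$ bounds it from below, and (3) bounds it from above:
$$-E\le W\le h+\frac a2\|\Delta\|^2. \tag{19}$$
The functions $F(x(t))$ and $W$ are locally Lipschitz in $t$. Denoting the derivative of the former by $\dot F$, we have almost everywhere
$$W'=-a\langle\dot F,u\rangle-\gamma\langle\bar n,v\rangle . \tag{20}$$
We estimate both terms by means of the vector $\tilde v=v-u/r$.

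First, for small $\tau>0$ the point $x+\tau\gamma u/r$ lies on the segment $[x,z]\subseteq U_0$, and it differs from $x(t+\tau)$ by $\tau\gamma\tilde v+o(\tau)$. Monotonicity gives $\langle F(x+\tau\gamma u/r)-F(x),u\rangle\ge0$. With (4), this yields
$$-\langle\dot F,u\rangle\le\gamma L\|\tilde v\|\|u\|\le\frac{\gamma L}{\sqrt m}\|\tilde v\|_G\|u\|. \tag{21}$$

Second, (13) gives $\langle n,u\rangle\le\gamma_1S/a+E$. Put $\omega=1-\gamma_1/(ar)>0$. By (17),
$$\langle\bar n,v\rangle=S+\frac1r\langle\bar n-n,u\rangle+\langle\bar n-n,\tilde v\rangle\ge\omega S+\langle\bar n-n,\tilde v\rangle-E .$$
Here $\bar n-n=Gv-u=G\tilde v+(G/r-\mathrm{Id})u$. On $[m,M]$ the function $\sqrt\lambda/r-1/\sqrt\lambda$ increases from $-b$ to $b$. Therefore $\|G^{1/2}/r-G^{-1/2}\|\le b$, and
$$\langle\bar n,v\rangle\ge\omega S+\|\tilde v\|_G^2-b\|u\|\|\tilde v\|_G-E. \tag{22}$$

Substituting (21) and (22) in (20) and maximizing over $\|\tilde v\|_G$, we find
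$$W'\le\gamma\Big[-\omega S+\frac14\Big(b+\frac{aL}{\sqrt m}\Big)^2\|u\|^2\Big]+E .$$
By (14) and (18), the function $V=D+(\gamma_1/\omega)W$ satisfies
$$V'\le-\gamma\big[(1-k\Lambda)Q+(1-2k/a)h\big]+E. \tag{23}$$

*Conclusion.* In either case there is $c_0>0$ such that
$$V'\le-c_0(Q+|h|)+Ce^{-t}\rho^2\ \text{ a.e.},\qquad V\ge\frac m2\|x-x_*\|^2-Ce^{-t}\rho^2 .$$
For large $t$ the second inequality gives $\rho^2\le4+8V/m$. By Gronwall's lemma $V$ is bounded, and so are $x$ and $x'$. It follows that $V$ has a limit and that $Q+|h|$ is integrable. Since $Q+|h|$ is Lipschitz in $t$, it tends to zero. Hence $\Delta\to0$ and, using (19) in case (b), $D$ has a limit.

Under (6), $Q\to0$ gives $x(t)\to x_*$. If $\dim H<\infty$, take a cluster point $x_\infty$. It belongs to $U$ and satisfies $F(x_\infty)=F(x_*)$ and $\langle F(x_*),x_\infty-x_*\rangle=0$. Thus $x_\infty\in U_*$. For the choice $x_*=x_\infty$ the limit of $D$ is zero, so $x(t)\to x_\infty$.

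To treat $x'$, fix $\tau\in(0,1]$. Then $x+\tau x'\in U_0$ and $g(x+\tau x')\le(1-\tau)e^{-t}g(x_0)+w$ with $\|w\|\le C\tau^2$. By (12) and (3),
$$h+\tau\langle F(x_*),x'\rangle\ge-C(e^{-t}+\tau^2).$$
Letting $t\to\infty$ and then $\tau\to0$ gives $\liminf\langle F(x_*),v\rangle\ge0$. The identity in (15), together with $S\ge -E$ and $\Delta\to0$, now gives $v\to0$. $\square$

**4. Divergence of the method.** In the examples we take $X=\mathbf R$, $K=[0,\infty)$ and $g\equiv-1$, so that $U(x)=U=U_0$. The step is constant.

**Theorem 2.** *Let $0<m<M$ and $c>4/b^2$. There are an integer $d$ and a number $\ell_0>0$ with the following property. For all positive $\gamma,\mu,L$ satisfying*
$$\gamma L\le\ell_0,\qquad \gamma L^2\ge c\mu, \tag{24}$$
*there exist*

*(1) a closed convex cone $U\subset\mathbf R^d$,*

*(2) a function $\psi\in C^\infty(\mathbf R^d)$ satisfying (7),*

*(3) a linear operator $F$ satisfying (4) and (6) on $\mathbf R^d$,*

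*for which (8), with $\gamma(t)\equiv\gamma$, has a trajectory in $U$ such that*
$$\|x(t)\|=e^{\sigma t}\|x(0)\|>0,\qquad\|x'(t)\|=e^{\sigma t}\|x'(0)\|>0,\qquad\sigma>0 .$$
*With the same $U$ and $\psi$, another operator as in (3) has a nonconstant periodic trajectory. If $c>8/b^2$, one can take $d=9$.*

The trajectory will be a thin, quickly turning helix wound around a slowly traversed curve. We prescribe $\psi'$ along it and then extend $\psi$ to the whole space. Rotationally symmetric cycles, interpolation, smoothing and dilation were used in a similar spirit for the heavy-ball method in [9].

We need Wells' extension theorem [10], in the form given in [11, Theorem 3.4]. Let $\Gamma\subseteq H$ and $\kappa>0$. Suppose that $f:\Gamma\to\mathbf R$ and $f_1:\Gamma\to H$ satisfy, for all $x,y\in\Gamma$,
$$f(y)-f(x)-\tfrac12\langle f_1(x)+f_1(y),y-x\rangle\le\frac\kappa4\|x-y\|^2-\frac1{4\kappa}\|f_1(x)-f_1(y)\|^2. \tag{25}$$
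Then some function on $H$ with $\kappa$-Lipschitz gradient has values $f$ and gradient $f_1$ on $\Gamma$. Among such functions there is a pointwise largest one.

Let $I$ be a finite set of positive integers containing 1. Consider $H=\mathbf R\times\mathbf C^I$, with coordinates indexed by $\{0\}\cup I$ and with $\langle x,y\rangle=\sum\operatorname{Re}(\bar x_jy_j)$. Let $R_\theta$ be the rotation multiplying the $j$-th coordinate by $e^{ij\theta}$.

**Lemma.** *Let $\kappa>0$, let $\xi\in H$ have positive real coordinates, and let $q\in H$, $q_0=0$. Put $\alpha_j=\kappa\xi_j^2-|q_j|^2/\kappa$ and $\beta_j=\xi_j\operatorname{Im}q_j$. Suppose that*
$$\Big|\sum_{j\in I}\beta_j\sin j\theta\Big|\le\frac12\sum_{j\in I}\alpha_j(1-\cos j\theta),\qquad|\theta|\le\pi. \tag{26}$$
*Then for every $\eta>0$ there is $\chi\in C^\infty(H)$, invariant under all $R_\theta$ and vanishing near $0$, such that*
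$$\sup_x\|\chi''(x)\|\le\kappa+\eta,\qquad\|\chi'(\xi)-q\|\le\eta,$$
*and $\chi(sx)=s^2\chi(x)$ whenever $s\ge1$ and $\|x\|\ge\|\xi\|/2$.*

**Proof.** On $\Gamma=\{sR_\theta\xi:s\ge0,\ \theta\in\mathbf R\}$ put
$$f(sR_\theta\xi)=\tfrac12s^2\langle q,\xi\rangle,\qquad f_1(sR_\theta\xi)=sR_\theta q .$$
These are well defined because $\xi_1\ne0$. By invariance, it suffices to check (25) for $x=s\xi$ and $y=\tilde sR_\theta\xi$. Its left side is $-s\tilde s\sum\beta_j\sin j\theta$, and its right side is
$$\frac{(s-\tilde s)^2}4\Big(\kappa\xi_0^2+\sum_{j\in I}\alpha_j\Big)+\frac{s\tilde s}2\sum_{j\in I}\alpha_j(1-\cos j\theta).$$
Averaging (26) over $\theta$ gives $\sum\alpha_j\ge0$. Hence (25) holds.

Let $\chi_0$ be the largest extension. The transformations $\chi_0\mapsto s^{-2}\chi_0(sR_\theta\,\cdot)$, $s>0$, permute the extensions and preserve their order. So they fix $\chi_0$, which is therefore invariant and positively homogeneous of degree two.

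Let $d=\dim H$. Take a smooth probability density $\varphi$ on the real $d\times d$ matrices, supported near $\mathrm{Id}$ and depending only on the Frobenius norm of $T-\mathrm{Id}$. Define
$$\chi_1(x)=\int\chi_0(Tx)\varphi(T)\,dT .$$
This function is homogeneous of degree two. It is invariant because conjugation by $R_\theta$ preserves $\varphi(T)\,dT$.

For $x$ near a point $\bar x\ne0$, write $x=Z_x\bar x$, where $Z_x=\mathrm{Id}+(x-\bar x)\bar x^{\top}/\|\bar x\|^2$. Then
$$\chi_1(x)=|\det Z_x|^{-d}\int\chi_0(T\bar x)\,\varphi(TZ_x^{-1})\,dT,$$
so $\chi_1$ is smooth away from 0. Moreover, $\chi_1'(x)=\int T^{\top}\chi_0'(Tx)\varphi(T)\,dT$. If the support of $\varphi$ is small enough, this gives $\|\chi_1''\|\le\kappa+\eta/2$ and $\|\chi_1'(\xi)-q\|\le\eta$.

Finally, take a smooth $\zeta:\mathbf R\to[0,1]$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. Put $\chi(0)=0$ and
$$\chi(x)=\zeta\big(\tau\ln(2\|x\|/\|\xi\|)\big)\,\chi_1(x),\qquad x\neq 0. \tag{27}$$
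Since $\chi_1(x)=O(\|x\|^2)$ and $\chi_1'(x)=O(\|x\|)$, we have $\chi''=\zeta\chi_1''+O(\tau)$ uniformly in $x$. A sufficiently small $\tau>0$ gives the assertion. $\square$

**Proof of Theorem 2.** The inequality $c>4/b^2$, and likewise $c>8/b^2$, survives a slight contraction of $[m,M]$ about its midpoint. It is therefore enough to obtain (7) with the bounds $m-\eta$ and $M+\eta$ for all small $\eta>0$, with $d$ and $\ell_0$ independent of $\eta$.

Put $\ell=\gamma L$ and $A=\gamma F$. By (24), conditions (4) and (6) will follow from
$$\|A\|\le\ell,\qquad\langle Ax,x\rangle\ge\frac{\ell^2}c\|x\|^2. \tag{28}$$

*Step 1: parameters.* The numbers
$$\omega_J=\frac{J/(J+1)}{1+(J-1)/J^2}$$
tend to 1 as $J\to\infty$, and $\omega_1=1/2$. Fix an integer $J\ge1$ and a number $\rho\in(0,1)$ such that
$$\rho^3\omega_J\,b^2/4>1/c. \tag{29}$$
If $c>8/b^2$, we take $J=1$. Put
$$\nu=\frac{2mM}{m+M},\qquad\varepsilon=\frac{\rho\ell}{\nu J},\qquad s=\frac{\rho^3b^2\ell^2}4,\qquad N=\lceil\varepsilon^{-2}\rceil .$$
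All $O$-estimates below refer to $\ell\to0$, with constants depending only on $m,M,J,\rho$. We assume $\ell$ so small that $N>2J$.

Let $I$ consist of the *slow* indices $1,\dots,J$ and the *fast* indices $N-J,\dots,N+J$. Then $H=\mathbf R\times\mathbf C^I$ has dimension $d=6J+3$.

For $|j|\le J$ put $k_j=(J+1-|j|)/(J+1)^2$. The Fejér kernel
$$\Phi(\theta)=\sum_{|j|\le J}k_je^{ij\theta}=\frac1{(J+1)^2}\Big|\sum_{j=0}^Je^{ij\theta}\Big|^2$$
is nonnegative, and $\Phi(0)=1$. Define $w_0=k_0$, $w_j=2k_j$ for slow $j$, and $w_{N+j}=-k_j$ for $|j|\le J$. Then
$$\sum_{j\in\{0\}\cup I}w_j\cos j\theta=\Phi(\theta)(1-\cos N\theta)\ge0. \tag{30}$$

Put $s_j=sw_j/(1+\varepsilon^2j^2)$ and
$$\xi_J=1,\qquad\xi_j=1/J\quad(1\le j<J),\qquad\xi_j=\sqrt{-s_j/r}\quad(j\text{ fast}),$$
$$\delta=\sum_{j\in I}s_j\Big/\sum_{j\in I}\xi_j^2. \tag{31}$$
For fast $j$ we have $s_j=O(\varepsilon^4)$, whereas $s$ is a fixed multiple of $\varepsilon^2$. The slow weights sum to $J/(J+1)$. Hence $\delta=s\,\omega_J(1+O(\varepsilon^2))$, and (29) gives $\delta>\ell^2/c$ for small $\ell$. We complete the vector $\xi$ by setting $\xi_0=\sqrt{s_0/\delta}$.

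Let $\nu_j=\nu$ for slow $j$ and $\nu_j=0$ otherwise, and put $a_j=\delta-i\varepsilon j\nu_j$. For small $\ell$ and all $j\in\{0\}\cup I$,
$$\operatorname{Re}a_j>\ell^2/c,\qquad|a_j|\le\delta+\rho\ell<\ell. \tag{32}$$

*Step 2: the cone.* Define $y,n\in H$ and $U$ by
$$y_j=(1+i\varepsilon j)\xi_j,\qquad n_j=-(1+i\varepsilon j)s_j/\xi_j,$$
$$U=\{z\in H:\langle R_\theta n,z\rangle\le0\text{ for all }\theta\}.$$
The set $U$ is a closed convex cone, invariant under $R_\theta$. Since $\bar n_jy_j=-sw_j$, formula (30) gives $\langle R_\theta n,y\rangle\le0$, with equality at $\theta=0$. Therefore
$$y\in U,\qquad\langle n,z-y\rangle\le0\quad\text{for all }z\in U. \tag{33}$$

*Step 3: the metric.* Put $p_0=\frac{m+M}2\xi_0$ and
$$p_j=\nu_j\xi_j+\frac{s_j}{\xi_j}+i\,\frac{\delta\xi_j^2-s_j}{\varepsilon j\,\xi_j},\qquad j\in I. \tag{34}$$
Direct substitution, with $\delta\xi_0^2=s_0$ for $j=0$, gives
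$$i\varepsilon jp_j+a_j\xi_j+n_j=0,\qquad j\in\{0\}\cup I. \tag{35}$$

We claim that, for small $\ell$, the Lemma applies with $\kappa=\frac{M-m}2$ and $q=p-\frac{m+M}2\xi$. For these data
$$\kappa\alpha_j=(M\xi_j-\operatorname{Re}p_j)(\operatorname{Re}p_j-m\xi_j)-(\operatorname{Im}p_j)^2,\qquad\beta_j=\frac{\delta\xi_j^2-s_j}{\varepsilon j}.$$
With $\Pi=(\sqrt M+\sqrt m)^2$ we have the identities
$$B:=(M-\nu)(\nu-m)=\Pi\nu^2b^2/4,\qquad(M+r)(m+r)=r\Pi .$$
For slow $j$, (34) gives $p_j=(\nu+O(\varepsilon))\xi_j$. For fast $j$ it gives $p_j=(-r+O(\varepsilon))\xi_j$, because $s_j=-r\xi_j^2$ and $1/(\varepsilon j)=O(\varepsilon)$. Consequently
$$\beta_j=O(\varepsilon)\xi_j^2,\qquad\kappa\alpha_j=\begin{cases}(B+O(\varepsilon))\,\xi_j^2,&j\text{ slow},\\(-r\Pi+O(\varepsilon))\,\xi_j^2,&j\text{ fast}.\end{cases} \tag{36}$$
The fast weights sum to $-1$, so
$$r\Pi\sum_{\rm fast}j^2\xi_j^2\le\frac{\Pi s}{\varepsilon^2}=\rho BJ^2,\qquad\sum_{\rm fast}\xi_j^2=O(\varepsilon^4). \tag{37}$$
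In particular, $\sum_{j\in I}j^2\xi_j^2=O(1)$.

The function $T(\theta)=\sum_{j=1}^J\xi_j^2(1-\cos j\theta)$ does not depend on $\ell$. From (36), (37) and $0\le 1-\cos u\le\min\{u^2/2,2\}$ we obtain
$$\kappa\sum_{j\in I}\alpha_j(1-\cos j\theta)\ge BT(\theta)-\min\Big\{\frac{\rho BJ^2\theta^2}2,\;C\varepsilon^4\Big\}-C\varepsilon\theta^2 .$$
Since $\xi_1>0$ and $\xi_J=1$, the quotient $T(\theta)/\theta^2$ extends to a positive continuous function on $[-\pi,\pi]$ whose value at 0 is at least $J^2/2$. Choose $\theta_0>0$ so that it is at least $(1+\rho)J^2/4$ for $|\theta|\le\theta_0$. We use the first entry of the minimum for $|\theta|\le\theta_0$ and the second for $\theta_0\le|\theta|\le\pi$. This gives a constant $c_1>0$ such that, for all small $\ell$,
$$\sum_{j\in I}\alpha_j(1-\cos j\theta)\ge c_1\theta^2,\qquad|\theta|\le\pi .$$
On the other hand, (31) says that $\sum j\beta_j=0$. Hence
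$$\Big|\sum_{j\in I}\beta_j\sin j\theta\Big|=\Big|\sum_{j\in I}\beta_j(\sin j\theta-j\theta)\Big|\le\frac{\theta^2}2\sum_{j\in I}j^2|\beta_j|=O(\varepsilon)\,\theta^2 .$$
Thus (26) holds for small $\ell$, as claimed.

Choose $\ell_0$ so that all the preceding conclusions hold for $\ell\le\ell_0$, and fix such an $\ell$. With $\chi$ from the Lemma, put
$$\psi(x)=\frac{m+M}4\|x\|^2+\chi(x).$$
The spectrum of $\psi''$ lies in $[m-\eta,M+\eta]$, and $\|\psi'(\xi)-p\|\le\eta$.

*Step 4: the operator and the trajectory.* For $\sigma\ge0$ define
$$\tilde\xi_j=\frac{y_j}{1+\sigma+i\varepsilon j},\qquad\tilde p=\psi'(\tilde\xi),\qquad\tilde a_j=-\frac{(\sigma+i\varepsilon j)\tilde p_j+n_j}{\tilde\xi_j}. \tag{38}$$
The number $\tilde a_0$ is real. Let $A$ multiply the $j$-th coordinate by $\tilde a_j$.

We have $\|\tilde p-p\|\le\eta+(M+\eta)\|\tilde\xi-\xi\|$. So, as $(\eta,\sigma)\to0$, we get $\tilde\xi\to\xi$, $\tilde p\to p$ and, by (35), $\tilde a_j\to a_j$. In view of (32), for all small $\eta>0$ and $\sigma\ge0$ the operator $A$ satisfies (28), and $\|\tilde\xi\|>\|\xi\|/2$.

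Consider the curve
$$x(t)=e^{\sigma t}R_{\varepsilon t}\tilde\xi .$$
It lies in $U$, because $\tilde\xi=\int_0^\infty e^{-(1+\sigma)\tau}R_{-\varepsilon\tau}y\,d\tau$. Invariance and homogeneity give $\psi'(x(t))=e^{\sigma t}R_{\varepsilon t}\tilde p$, and the derivative of this expression is $G(x)x'$. By (38),
$$x+x'=e^{\sigma t}R_{\varepsilon t}\,y,\qquad G(x)x'+Ax=-e^{\sigma t}R_{\varepsilon t}\,n .$$
The map $e^{\sigma t}R_{\varepsilon t}$ takes $U$ onto itself. So (33) shows that $x+x'\in U$ and that (9) holds. Hence $x(t)$ is a trajectory of (8) for $F=A/\gamma$.

A small $\sigma>0$ gives the exponentially growing trajectory, and $\sigma=0$ gives the periodic one. $\square$

**Remark 1.** In these examples $\lambda^*=0$, so (10) holds once $\gamma L<3m$, and each conclusion of [1, Theorem 1] fails. This happens in $\mathbf R^9$, with a linear strongly monotone operator, for every ratio $M/m>1$ and for arbitrarily small $\gamma L$. No smaller constant in (10) would repair that theorem.

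**Remark 2.** The function $\psi$ is smooth and homogeneous outside a ball, so $\psi'''$ is bounded. Since $F$ is linear and $U$ is a cone, we may replace $\psi$ by $\lambda^2\psi(\cdot/\lambda)$ and $x(t)$ by $\lambda x(t)$, for any $\lambda>0$. Thus $G$ can also be given an arbitrarily small Lipschitz constant.

**Remark 3.** For the periodic trajectories, a single metric can serve all triples (24), with a suitable $\ell_0$. Take $c'\in(4/b^2,c)$, and apply the construction with $c'$ to the values $\ell_k=\ell_0(c'/c)^{k/2}$, $k\ge 0$. For small $\eta$ this gives functions $\chi_k$ with $\sup\|\chi_k''\|<(M-m)/2$. Cut each $\chi_k$ off outside its periodic trajectory by a slowly varying factor, as in (27), keeping this bound. Then dilate the functions so that they are supported in disjoint annuli tending to infinity, and put $\psi=\frac{m+M}4\|x\|^2+\sum\chi_k$. For $\ell_{k+1}\le\gamma L\le\ell_k$, use the cone and the operator built for $\ell_{k+1}$. This operator satisfies (28), because $\ell_{k+1}^2/c'=\ell_k^2/c$.

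**5. The critical step.** Fix $0<m<M$. For $0<\mu\le L$, let $\gamma_*(\mu,L)$ be the supremum of the numbers $\gamma_1$ for which every trajectory of (8) converges to the solution. This is required for all spaces and constraints of Section 1, all $F$ satisfying (4) and (6), all $\psi$ satisfying (7), and all continuous steps with $0<\inf\gamma\le\sup\gamma\le\gamma_1$.

**Theorem 3.** *We have $\gamma_*(\mu,L)\ge4m\mu/L^2$, and*
$$\lim_{\mu/L\to0}\frac{L^2}{\mu}\,\gamma_*(\mu,L)=\frac4{b^2}=\frac{4mM}{(\sqrt M-\sqrt m)^2}. \tag{39}$$
*The limit is the same if one admits only finite-dimensional spaces, linear operators, $C^\infty$ metrics and constant steps, and requires only boundedness of the trajectories. In condition (a) of Theorem 1, the number 4 cannot be replaced by a larger constant independent of $M$.*

**Proof.** The first inequality is case (a) of Theorem 1 with $\Lambda=L^2/\mu$.

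Let $0<c<4/b^2$. Choose $T>1/r$ so large that
$$\frac{b^2}{4(1-1/(Tr))}<\min\Big\{\frac1c,\frac T2\Big\}.$$
Put $\gamma_1=c\mu/L^2$ and $a=T\gamma_1$. As $\mu/L\to0$, we have $aL=Tc\mu/L\to0$, so $k/\gamma_1$ tends to the left side of this inequality. Thus (11) holds for small $\mu/L$, and $\gamma_*\ge c\mu/L^2$.

Now let $c>4/b^2$ and $\gamma=c\mu/L^2$. For small $\mu/L$ the conditions (24) hold, so Theorem 2 gives $\gamma_*\le c\mu/L^2$. This proves (39). The examples of Theorem 2 belong to the restricted class and have unbounded trajectories, which proves the second assertion.

Lastly, $4/b^2\to4m$ as $M\to\infty$. Given $c>4m$, choose $M$ with $4/b^2<c$. Theorem 2 then provides an unbounded trajectory with $\gamma\Lambda=\gamma L^2/\mu=c$. $\square$

The dimension of our examples grows as $c$ decreases to $4/b^2$. For the fixed space $\mathbf R^9$, the same proof places the lower and upper limits in (39) in the interval $[4/b^2,\,8/b^2]$. We do not determine the exact constant in a fixed dimension, or the exact value of $\gamma_*$ for a fixed ratio $\mu/L$.
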